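\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algcompatible}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\alg}{DP$^2$-FedLazy}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\wall}{wall}
\DeclareMathOperator{\bump}{bump}
\newcommand{\res}{\mathrm{res}}

\begin{document}
\title{The Price of Personal Heads: Exponent $4/7$ Is Optimal for Private Nonconvex Federated Learning with Gaussian Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with partial personalization, $N$ clients train a shared representation with $d_1$ parameters, and each client keeps its own head. We study how close to stationarity a nonconvex model of this kind can be brought under client-level $(\epsilon,\delta)$-differential privacy. Let $\nu=\sqrt{d_1\log(1/\delta)}/(N\epsilon)$. The convergence theorem for DP$^2$-FedSAM gives a gradient norm of order $\nu^{1/2}$ at best, and the known $\nu^{2/3}$ bounds apply only to models without heads. We give an efficient algorithm, \alg, that attains $\tilde O(\nu^{4/7})$. It has no clipping bias and needs no cross-smoothness assumption. We also prove a matching lower bound for protocols that communicate through sums with Gaussian noise, allowing any number of rounds, any message length and unlimited local computation. The two bounds agree up to logarithmic factors in all problem parameters. Personal heads therefore change the optimal exponent in this model, even when they have only polylogarithmically many parameters.
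\end{abstract}

\section{Introduction}\label{sec:intro}
Federated learning (FL) trains a model on data that stay with the clients. Client-level differential privacy (DP) limits what the training process reveals about any one client. It is usually obtained by bounding the clients' messages and releasing only their sum plus Gaussian noise~\cite{mcmahan}. When the clients' data differ, it is common to share a representation and let each client keep a personal head~\cite{collins,pillutla,shen}.

Zhang, Guo and Gong~\cite{zgg} analyze this combination for general smooth nonconvex losses through their algorithm DP$^2$-FedSAM. Put
\[
\nu=\frac{\sqrt{d_1\log(1/\delta)}}{N\epsilon},
\]
where $d_1$ is the shared dimension and $N$ is the number of clients. After tuning, their main theorem gives a gradient norm of order $\nu^{1/2}$ at best (Section~\ref{sec:compare}). We know of no better exponent for general nonconvex heads. Without heads, the rate $\nu^{2/3}$ is attained by privatizing differences of consecutive gradients~\cite{arora,tran,murata}. Those methods use the public step length to bound every client's gradient difference. Heads break this bound, because they move privately, at different times and by different amounts.

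This paper shows that the correct exponent lies strictly between the two. Our algorithm, \alg, moves a head only when its gradient exceeds a tolerance, and it raises that tolerance slightly after every move. A matching lower bound shows that the remaining cost of head movement cannot be removed. Our contributions are as follows.
\begin{itemize}
\item We prove that \alg{} reaches gradient norm $\tilde O(\nu^{4/7})$ in the shared and personal parameters jointly. This holds for every client sampling ratio, with stochastic gradients, and under weaker assumptions than those of~\cite{zgg}.
\item We prove the lower bound $\tilde\Omega(\nu^{4/7})$ for Gaussian aggregation protocols, a class that contains DP-FedAvg, DP$^2$-FedSAM and \alg.
\item We determine the dependence on the coupling between the heads and the representation, including the point at which the exponent changes from $2/3$ to $4/7$.
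\end{itemize}
The lower bound concerns this communication model. It does not cover a trusted curator who computes directly on the pooled data.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:method} develops the algorithm. Section~\ref{sec:theory} contains the convergence, privacy and optimality theorems. Sections~\ref{sec:compare} and~\ref{sec:related} compare them with earlier work, and Section~\ref{sec:conclusion} concludes. The longer proofs are given in full in the appendices.

\section{Preliminaries}\label{sec:prelim}
\begin{table}[h]
\caption{Main symbols.}
\centering
\begin{tabular}{ll}
\toprule
$\phi\in\R^{d_1}$, $h_i\in\R^{d_2}$ & Shared representation and head of client $i$\\
$L_\phi$, $L_h$, $\chi$ & Smoothness constants and relative cross-sensitivity\\
$G$, $\Delta$ & Gradient bound and initial gap\\
$\alpha$, $\zeta$ & Target gradient norm and failure probability\\
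$r$, $\rho$ & Sampling ratio and per-client budget\\
$\tau_i$ & Tolerance of client $i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Personalized Federated Learning}
With $H=(h_1,\dots,h_N)$, the objective is $F(\phi,H)=\frac1N\sum_{i=1}^NF_i(\phi,h_i)$. Let $L_\phi$ and $L_h$ be the smoothness constants in Assumption~\ref{as:smooth}. We call $(\phi,H)$ \emph{$\alpha$-stationary} if
\begin{equation}\label{eq:measure}
\mathcal G(\phi,H):=\|\nabla_\phi F(\phi,H)\|^2+\frac{L_\phi}{L_h}\cdot\frac1N\sum_{i=1}^N\|\nabla_hF_i(\phi,h_i)\|^2\le\alpha^2 .
\end{equation}
The measure in~\cite{zgg} is $\mathcal G/L_\phi$ with the first term discounted by a clipping factor and the second by $r$. A bound on $\mathcal G$ is therefore at least as strong.

\subsection{Differential Privacy}
Two inputs are \emph{$i$-neighbors} if they differ only in that client $i$ has no data in one of them. A client without data sends zero vectors. The number $N$ is public.

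\begin{definition}[Client-level joint DP~\cite{kearns,hsu}]
A protocol is $(\epsilon,\delta)$-jointly private if, for every $i$ and every pair of $i$-neighbors, the laws $P,Q$ of the server's view together with $(h_j)_{j\ne i}$ satisfy $P(O)\le e^\epsilon Q(O)+\delta$ for all events $O$.
\end{definition}

\begin{lemma}[{\cite[Proposition 3]{mironov}}]\label{lem:rdp}
If $\lambda>1$ and $\E_Q(dP/dQ)^\lambda\le e^{(\lambda-1)c}$, then $P(O)\le e^{\epsilon'}Q(O)+\delta$ for all $O$, where $\epsilon'=c+\log(1/\delta)/(\lambda-1)$.
\end{lemma}

\subsection{Attack Model and Privacy Goal}
The server follows the protocol and may try to infer a client's data from everything it sees. An aggregator gives it noisy sums and hides both the individual messages and the sampled set. The sum-sensitivity and subsampling analysis in~\cite{zgg} relies on the same two properties. Our goal is joint privacy for the entire run.

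\subsection{Gaussian Aggregation Protocols}
\begin{definition}\label{def:protocol}
A \emph{Gaussian aggregation protocol} runs for at most a fixed, arbitrarily large number of rounds. In round $t$ the server uses its past view to choose a dimension, a noise level $\sigma_t>0$ and a sampling ratio $r_t$. Each client prepares a vector $m_i^t$ as an arbitrary function of its objective, its coins and the history. A set $\mathcal S^t$ is then drawn, either uniformly of size $r_tN$ or by including clients independently with probability $r_t$. The server receives
\[
\sum_{i\in\mathcal S^t}m_i^t+\mathcal N(0,\sigma_t^2I).
\]
At the end the server outputs $\phi$ and the clients output their heads. The protocol is \emph{$\rho$-bounded} if, for every client, objective and history,
\begin{equation}\label{eq:budget}
\sum_t r_t^2\|m_i^t\|^2/\sigma_t^2\le\rho .
\end{equation}
\end{definition}
With the noise prescribed by \cite[Theorem 2]{zgg}, DP-FedAvg and DP$^2$-FedSAM are $\rho$-bounded for
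\begin{equation}\label{eq:rho}
\rho=\frac{\epsilon^2}{14\log(1/\delta)} .
\end{equation}
Our algorithm uses the same budget.

\section{Methodology}\label{sec:method}
We first explain why heads are costly and then introduce the two parts of the algorithm. The discussion is informal until Section~\ref{sec:algorithm}. We use units in which $L_\phi=L_h=G=1$.

\subsection{The Impact of Moving Heads}
The noise needed to track the average shared gradient depends on how far each client's gradient travels during training. The shared parameters travel a distance $O(\Delta/\alpha)$, since they move only while the slope is at least $\alpha$. If each head is optimized to accuracy $\alpha$, the same bound holds for the \emph{average} head. However, a fraction $\alpha$ of the heads may travel as far as $\Delta/\alpha^2$. This fraction is large enough to affect the average gradient, and calibrating the noise to it gives the exponent $1/2$.

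\subsection{Growing Tolerances Limit Head Movement}
Condition~\eqref{eq:measure} allows a fraction $\alpha$ of the heads to have gradients as large as $\sqrt\alpha$. We give this allowance to the heads that move most. Each client starts with a tolerance of order $\alpha$ and increases it by about $\alpha^2/\Delta$ per unit of distance. Every increase in the squared tolerance is paid for by a decrease of the loss, so the mean squared tolerance remains $O(\alpha^2)$. Consequently, all but an $O(\alpha)$ fraction of the heads travel at most $O(\Delta/\alpha^{3/2})$. The remaining clients stop reporting and continue to train their heads.

\subsection{Tree Aggregation Turns Small Movement into Small Noise}
The server does not know when a head moves. Clients therefore report gradient differences over dyadic time intervals, as in the binary tree mechanism~\cite{dwork,chan}, and each client enforces its own total budget~\cite{erlingsson,feldman}. If every report travels at most $B$, the tracking error is $\tilde O(\nu\sqrt B)$. For constant $\Delta$, solving $\nu\alpha^{-3/4}=\alpha$ gives $\alpha=\nu^{4/7}$.

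\subsection{\alg{} Algorithm}\label{sec:algorithm}
For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set
\begin{gather*}
a=\frac\alpha{10},\qquad \kappa=\frac{a^2}{6\Delta},\qquad T=\Big\lfloor\frac{2\Delta}{a^2}\Big\rfloor+1,\qquad b=\lfloor\log_2T\rfloor+1,\\
\chi_a=\min\Big\{\chi,\ 3+\tfrac32\lceil\log_2(1/a)\rceil\Big\},\qquad B=2+3aT+\frac{\chi_a\sqrt a}\kappa,\qquad Z=2bB .
\end{gather*}
Each iteration uses $M$ aggregation rounds with noise variance $\sigma^2=r^2MZ/\rho$. We take $M=1$ if $r=1$, and otherwise
\[
M=\Big\lceil r^{-2}\Big(17\log\frac1\delta+\frac{32b^2\log(8T/\zeta)}{Na^2}\Big)\Big\rceil .
\]
An \emph{estimate} in Algorithm~\ref{alg:main} is a geometric median of minibatch means~\cite{minsker}, sized to have error at most $a$ with high probability (Appendix~\ref{app:upper}).

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
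\STATE Set $\phi^1=\phi^0$ and $v^0=0$. For all $i$, set $h_i=h_i^0$, $\tau_i=a$ and $g_i^0=0$.
\FOR{$t=1,\dots,T$}
\FOR{each client $i$}
\STATE Compute an estimate $w$ of $\nabla_hF_i(\phi^t,h_i)$.
\WHILE{$\|w\|>2\tau_i$ and $\tau_i\le a\sqrt{2N}$}
\STATE Set $h_i\gets h_i-\tau_iw/\|w\|$, then $\tau_i\gets(1+\kappa)\tau_i$, and recompute $w$.
\ENDWHILE
\STATE If $\tau_i\le\sqrt a$, let $g_i^t$ be an estimate of $\nabla_\phi F_i(\phi^t,h_i)$ projected onto the unit ball. Otherwise let $g_i^t=0$.
\STATE Set $m_i^t=g_i^t-g_i^{t^-}$. If $\sum_{t'\le t}\|m_i^{t'}\|^2>Z$, reset $m_i^t=0$.\label{line:cap}
\ENDFOR
\STATE Aggregate $(m_i^t)_i$ in $M$ rounds with independent sampling at rate $r$. Let $S^t$ be the total of the $M$ noisy sums.
\STATE Set $v^t=v^{t^-}+S^t/(rNM)$.
\STATE If $\|v^t\|\le5a$ or $t=T$, \textbf{return} $(\phi^t,H)$. Otherwise set $\phi^{t+1}=\phi^t-av^t/\|v^t\|$.
\ENDFOR
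\end{algorithmic}
\end{algorithm}

Line~\ref{line:cap} makes the protocol $\rho$-bounded. A client's state depends only on its data, its coins and the public iterates. It can therefore postpone its computation until it is sampled, or until training ends, and then replay those iterates.

\section{Theoretical Analysis}\label{sec:theory}
We use the following assumptions, whose constants are known to the algorithm.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $F_i$ is $C^1$. The map $\nabla_\phi F_i$ is $L_\phi$-Lipschitz in $\phi$, and $\nabla_hF_i$ is $L_h$-Lipschitz in $h$. Each of the two is $\chi\sqrt{L_\phi L_h}$-Lipschitz in the other variable. We allow $\chi=\infty$, which imposes no cross condition.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
Clients can draw independent unbiased estimates of $\nabla_\phi F_i$ and $\nabla_hF_i$ with variances at most $\sigma_\phi^2$ and $\sigma_h^2$.
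\end{assumption}
\begin{assumption}[Bounded shared gradient and gap]\label{as:grad}
We have $\|\nabla_\phi F_i\|\le G$ everywhere, and $F(\phi^0,H^0)-\inf F\le\Delta$.
\end{assumption}

The analysis in~\cite{zgg} also requires a finite $\chi$ and a bounded head gradient. Put $\bar\chi=\min\{\chi,1\}$ and
\begin{equation}\label{eq:nstar}
N_\star(\alpha)=\frac G\alpha\sqrt{\frac{d_1}\rho\Big(1+\frac{L_\phi\Delta}{G\alpha}+\frac{\bar\chi L_\phi\Delta}{G^{1/2}\alpha^{3/2}}\Big)} .
\end{equation}
Replacing $F_i(\phi,h)$ by $(L_\phi/G^2)F_i(G\phi/L_\phi,Gh/\sqrt{L_\phi L_h})$ makes $L_\phi=L_h=G=1$. It preserves $\chi$ and turns $\alpha$ and $\Delta$ into $\alpha/G$ and $L_\phi\Delta/G^2$. Algorithm~\ref{alg:main}, all lemmas and all proofs use these units.

\subsection{Convergence Analysis}
\subsubsection{Technical Challenges}
There are two difficulties. First, $\chi$ may be huge, so a short head step could appear to change the shared gradient completely. Lemma~\ref{lem:cross} rules this out by a dyadic argument of the kind used for classical log-Lipschitz estimates. Second, $\Delta$ controls only the average progress of the clients, while privacy is needed for each of them. Lemma~\ref{lem:tol} connects the two through the tolerances.

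\subsubsection{Convergence of \alg}
\begin{lemma}[Cross-continuity]\label{lem:cross}
If $a\le\|h-h'\|\le1$, then $\|\nabla_\phi F_i(\phi,h)-\nabla_\phi F_i(\phi,h')\|\le\chi_a\|h-h'\|$.
\end{lemma}
\begin{IEEEproof}
The bound with $\chi$ is Assumption~\ref{as:smooth}. For the other bound, fix unit vectors $e,e'$ and put
\[
f(s,t)=F_i(\phi+se,h+te'),\qquad D(s,t)=f(s,t)-f(s,0)-f(0,t)+f(0,0).
\]
A second difference of $f$ with step $s$ in either variable has absolute value at most $s^2$. Hence $|D(2s,s)-2D(s,s)|\le2s^2$ and $|D(2s,2s)-2D(2s,s)|\le2s^2$. Thus doubling $s$ changes $D(s,s)/s^2$ by at most $3/2$. Assumption~\ref{as:grad} gives $|D(s,s)|/s^2\le2$ for $s\ge1$. For $s\le1$ we conclude that $|D(s,s)|/s^2\le2+\frac32\lceil\log_2(1/s)\rceil$.

Smoothness in $\phi$ gives $|D(s,s)-s(\partial_1f(0,s)-\partial_1f(0,0))|\le s^2$. Take $se'=h'-h$ and maximize over $e$.
\end{IEEEproof}

\begin{lemma}[Tolerance accounting]\label{lem:tol}
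Suppose that $\kappa\le1$ and that all estimates of client $i$ have error at most $a$. Then each of its head steps decreases $F_i$. If $D_i$ is the total of these decreases so far, then $\tau_i^2\le a^2+6\kappa D_i$. The head has travelled a total distance $(\tau_i-a)/\kappa$.
\end{lemma}
\begin{IEEEproof}
A step with tolerance $\tau\ge a$ decreases $F_i$ by at least $\tau(\|w\|-a)-\tau^2/2\ge\tau^2/2$. It increases $\tau^2$ by $(2\kappa+\kappa^2)\tau^2\le3\kappa\tau^2$. It has length $\tau$ and increases the tolerance by $\kappa\tau$. Sum over the steps.
\end{IEEEproof}

\begin{theorem}[Convergence]\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold. Let $0<\alpha\le\min\{G,\sqrt{L_\phi\Delta}\}$, $r\in(0,1]$ and $\zeta\in(0,1)$. There is an absolute constant $C$ such that, if
\[
N\ge N_\star(\alpha)\log^C\Big(\frac{8GL_\phi\Delta}{\alpha^3\zeta}\Big),
\]
then \alg{} returns an $\alpha$-stationary point with probability at least $1-\zeta$. It uses $O(ML_\phi\Delta/\alpha^2)$ rounds, and each client computes
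\[
\tilde O\Big(\frac{L_\phi\Delta}{\alpha^2}\Big(1+\frac{\sigma_\phi^2+\sigma_h^2L_\phi/L_h}{\alpha^2}\Big)\Big)
\]
stochastic gradients.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}
With the budget~\eqref{eq:rho}, solving for $\alpha$ gives
\begin{equation}\label{eq:rate}
\alpha=\tilde O\Big(G\nu+(GL_\phi\Delta)^{1/3}\nu^{2/3}+G^{3/7}(\bar\chi L_\phi\Delta)^{2/7}\nu^{4/7}\Big).
\end{equation}
The first two terms form the known rate without heads~\cite{arora}. The third is the cost of personalization. It does not depend on $d_2$, and it overtakes the second term when $\chi\gtrsim\sqrt{\alpha/G}$. If the whole gradient is bounded by $G$, as in~\cite{zgg}, then $\mathcal G\le G^2(1+L_\phi/L_h)$ always. Choosing $\zeta=\alpha^2/(G^2(1+L_\phi/L_h))$ then gives $\E\mathcal G\le2\alpha^2$.
\end{remark}

\subsection{Privacy Analysis}
We need a standard moment bound for the sampled Gaussian mechanism~\cite{abadi}. We prove it here with explicit constants.

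\begin{lemma}\label{lem:moment}
Let $U$ be the density of $\mathcal N(m,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$, and let $u=\|m\|^2/\sigma^2$. Let $\lambda\ge2$ and $c\in\{\lambda,1-\lambda\}$. If $r=1$ or $u\le1/(25\lambda^2)$, then under $\mathcal N(0,\sigma^2I)$,
\[
\E(1+r(U-1))^c\le\exp\big(2\lambda(\lambda-1)r^2u\big).
\]
\end{lemma}
\begin{IEEEproof}
For real $k$ we have $\E U^k=e^{k(k-1)u/2}$, which settles $r=1$. In general, Taylor's theorem gives
\[
(1+r(U-1))^c\le1+cr(U-1)+\tfrac12\lambda(\lambda-1)r^2(U-1)^2(1+U^{c-2}).
\]
For $k\in\{0,c-2\}$ we have $|k|\le3\lambda/2$ and $k(k-1)\le3\lambda^2$. Therefore
\[
\E(U-1)^2U^k=e^{k(k-1)u/2}\big[(e^{ku}-1)^2+e^{2ku}(e^u-1)\big]\le1.1(0.1u+1.1u)\le2u .
\]
The claim follows from $\E U=1$ and $1+x\le e^x$.
\end{IEEEproof}

\begin{theorem}[Privacy]\label{th:privacy}
Let $0<\epsilon\le\log(1/\delta)$ and choose $\rho$ by~\eqref{eq:rho}. Then \alg{} is $(\epsilon,\delta)$-jointly private, whether or not Assumptions~\ref{as:smooth}--\ref{as:grad} hold.
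\end{theorem}
\begin{IEEEproof}
Fix $i$. Condition on all clients' coins and on the sampling indicators of the clients other than $i$. Every prepared message is now a function of the earlier sums. Let $P$ and $Q$ be the laws of the sums with and without the data of client $i$. Then $dP/dQ=\prod_j(1+r(U_j-1))$, where $j$ runs over rounds and $U_j,u_j$ are defined from client $i$'s message as in Lemma~\ref{lem:moment}.

Take $\lambda=1+2\log(1/\delta)/\epsilon$, so that $3\le\lambda\le3\log(1/\delta)/\epsilon$. Messages have norm at most $2$, and $Z\ge4$. Thus $u_j\le\rho/(r^2M)$, which is at most $1/(25\lambda^2)$ when $r<1$. For $c\in\{\lambda,1-\lambda\}$, Lemma~\ref{lem:moment} shows that the partial products of
\[
(1+r(U_j-1))^c\,e^{-2\lambda(\lambda-1)r^2u_j}
\]
form a supermartingale under $Q$. Since $\sum_jr^2u_j\le\rho$ on every history, $\E_Q(dP/dQ)^c\le e^{2\lambda(\lambda-1)\rho}$.

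Lemma~\ref{lem:rdp} now applies in both directions, with $\epsilon'=2\lambda\rho+\epsilon/2\le\epsilon$. The other clients' heads are functions of the sums, their own data and the fixed coins. Averaging over the conditioning finishes the proof.
\end{IEEEproof}

\subsection{Optimality Analysis}
\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $C$ with the following property. Let $\rho>0$, $\chi\in[0,\infty]$ and $\ell=\log_2(L_\phi\Delta/\alpha^2)$. Suppose that
\[
100\alpha^2\le L_\phi\Delta,\qquad \alpha\le G/\ell^C,\qquad \min\{d_1,d_2\}\ge C\ell^2 .
\]
Consider a $\rho$-bounded Gaussian aggregation protocol with $r_tN\ge G/\alpha$ in every round. If it returns an $\alpha$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:smooth}--\ref{as:grad}, then
\[
N\ge N_\star(\alpha)/\ell^C .
\]
\end{theorem}
\begin{IEEEproof}
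See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
In this range of parameters, \eqref{eq:rate} is optimal up to logarithmic factors. Clients may know their objectives exactly, so local steps, momentum and sharpness-aware updates cannot improve the worst-case rate. When $L_h\le L_\phi$, the hard instances also satisfy the bound on the whole gradient assumed in~\cite{zgg}.
\end{remark}

\begin{remark}
The idea of the proof, for $\chi=1$, is as follows. Two groups of about $\alpha N$ clients hold shares of a hidden path. Because their heads must be nearly stationary, their shared gradients can be forced to change by a constant whenever $\phi$ moves by $\sqrt\alpha$. Such a stage uses only $\alpha^{3/2}$ of the gap, so about $\Delta/\alpha^{3/2}$ stages fit. Each stage requires the groups to reveal $\tilde\Omega(d_1)$ bits. The budget allows them only $O(\rho(\alpha N)^2)$ bits in total.
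\end{remark}

\section{Performance Comparison}\label{sec:compare}
Our comparison is analytical, and we report no experiments. Treat the constants in the assumptions as fixed.

In \cite[Theorem 1]{zgg}, take the clipping threshold to be of the order of a local update, $T^{-1/2}$, and take the noise from \cite[Theorem 2]{zgg}. The first and last terms of that bound become $T^{-1/2}+T^{1/2}d_1\nu^2$. Their minimum over $T$ is of order $\sqrt{d_1}\,\nu$, which corresponds to a gradient norm of $d_1^{1/4}\nu^{1/2}$. The bound charges $d_1^2$ for the squared norm of the noise, where $d_1$ suffices. With this correction it gives $\nu^{1/2}$. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[h]
\caption{Guarantees up to logarithmic factors.}\label{tab:rates}
\centering
\begin{tabular}{lccc}
\toprule
Result & Personal heads & Gradient norm & Clients for accuracy $\alpha$\\
\midrule
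Gradient differences~\cite{arora,tran,murata} & no & $\nu^{2/3}$ & $\sqrt{d_1}/(\epsilon\alpha^{3/2})$\\
DP$^2$-FedSAM~\cite{zgg}, as stated & yes & $d_1^{1/4}\nu^{1/2}$ & $d_1/(\epsilon\alpha^2)$\\
DP$^2$-FedSAM, corrected dimension factor & yes & $\nu^{1/2}$ & $\sqrt{d_1}/(\epsilon\alpha^2)$\\
Theorem~\ref{th:upper} (upper bound) & yes & $\nu^{4/7}$ & $\sqrt{d_1}/(\epsilon\alpha^{7/4})$\\
Theorem~\ref{th:lower} (lower bound) & yes & $\nu^{4/7}$ & $\sqrt{d_1}/(\epsilon\alpha^{7/4})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
\subsection{Private and Personalized FL}
Pillutla et al.~\cite{pillutla} analyze partial personalization for nonconvex losses without privacy. Under client-level DP, Jain et al.~\cite{jain} and Shen et al.~\cite{shen} prove utility bounds for linear representations. Bietti et al.~\cite{bietti} treat convex losses, and Hu et al.~\cite{hu} treat mean-regularized multi-task objectives.

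For models without heads, the exponent $2/3$ is due to Arora et al.~\cite{arora}, Tran and Cutkosky~\cite{tran}, and Murata and Suzuki~\cite{murata}. Arora et al.\ also prove that the term $G\nu$ is necessary. Lowy et al.~\cite{lowy} improve the rate in low dimension through a warm start by the exponential mechanism. That step uses a trusted curator and lies outside Definition~\ref{def:protocol}.

\subsection{Private Tracking and Information Complexity}
Tree aggregation comes from~\cite{dwork,chan}. Erlingsson et al.~\cite{erlingsson} apply it to users whose values change a bounded number of times, and Feldman and Zrnic~\cite{feldman} develop individual privacy budgets. Our tracking step combines these ideas.

Asi et al.~\cite{asi} use information complexity to prove a lower bound for private selection with Gaussian aggregation, and we follow the same general route. Our hard instance draws on hidden paths for local search~\cite{aldous}, smooth chain functions~\cite{carmon} and two-party versions of local search~\cite{babichenko}. Its analysis uses the direct-sum method~\cite{baryossef,barak} and the principle that small discrepancy forces large information cost~\cite{braverman}.

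The closest works are~\cite{zgg}, which has our setting and a slower rate, and~\cite{arora,murata}, which have a faster rate and no heads. The new ingredients here are the growing tolerance and the construction in which small heads force a longer hidden path.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors, how many clients Gaussian aggregation needs to find a stationary point of a partially personalized nonconvex model. The optimal exponent is $4/7$, and it is attained by updating the heads lazily. Whether a trusted curator can do better in high dimension remains open.

\appendices
\section{Convergence Analysis of \alg}\label{app:upper}
\subsection{Useful Lemmas}
We use three standard concentration bounds.
\begin{lemma}\label{lem:conc}
(i) \cite{minsker} From $O((1+s^2/a^2)\log(2/\zeta'))$ i.i.d.\ vectors of variance at most $s^2$, a geometric median of batch means estimates their mean within $a$ with probability at least $1-\zeta'$.

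(ii) \cite[Theorem 3.5]{pinelis} Independent centered vectors with $\|X_j\|\le c_j$ satisfy $\Pr[\|\sum_jX_j\|\ge x]\le2\exp(-x^2/(2\sum_jc_j^2))$.

(iii) A standard Gaussian vector in $\R^d$ has norm at most $\sqrt d+\sqrt{2\log(1/\zeta')}$ with probability at least $1-\zeta'$.
\end{lemma}

\begin{lemma}[The cap is inactive]\label{lem:cap}
If all estimates of client $i$ have error at most $a$, then line~\ref{line:cap} never resets its message.
\end{lemma}
\begin{IEEEproof}
We first bound $\sum_t\|g_i^t-g_i^{t-1}\|$. The first report and the switch to zero contribute at most $1$ each. Between two consecutive iterations with $\tau_i\le\sqrt a$, the estimation errors contribute at most $2a$ and the shared step at most $a$. The head steps between them have lengths in $[a,\sqrt a]$. By Lemma~\ref{lem:tol}, these steps have total length at most $\sqrt a/\kappa$ over the whole run. By Lemma~\ref{lem:cross}, they contribute at most $\chi_a\sqrt a/\kappa$. The sum is therefore at most $B$.

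The intervals $(t^-,t]$ have at most $b$ different lengths, and those of equal length are disjoint. Reports lie in the unit ball, so
\[
\sum_t\|g_i^t-g_i^{t^-}\|^2\le2\sum_t\|g_i^t-g_i^{t^-}\|\le2bB=Z .
\]
\end{IEEEproof}

\subsection{Detailed Proof of Theorem~\ref{th:upper}}
We have $\kappa\le1$ and $B=O(1+\Delta/\alpha+\bar\chi\Delta\alpha^{-3/2}\log(2/\alpha))$. For a large enough $C$, the hypothesis therefore implies
\begin{equation}\label{eq:explicit}
N\ge\frac{2b}a\sqrt{\frac Z\rho}\Big(\sqrt{d_1}+\sqrt{2\log(4T/\zeta)}\Big).
\end{equation}

\emph{The good event.} The condition $\tau_i\le a\sqrt{2N}$ limits each client to $1+\log(2N)/\kappa$ head steps. So a client computes at most $n_0=2T+1+\log(2N)/\kappa$ estimates. Size them by Lemma~\ref{lem:conc}(i) with $\zeta'=\zeta/(2Nn_0)$. This gives the stated number of stochastic gradients. With probability at least $1-\zeta/2$, all estimates have error at most $a$.

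Given the past and the messages of iteration $t$, the error $S^t/(rNM)-\frac1N\sum_im_i^t$ has two parts. One is Gaussian with variance $Z/(\rho N^2)$ per coordinate. The other vanishes if $r=1$, and otherwise is a sum of $NM$ independent centered vectors of norm at most $2/(rNM)$. By Lemma~\ref{lem:conc}, \eqref{eq:explicit} and the choice of $M$, each part has norm above $a/(2b)$ with probability at most $\zeta/(4T)$.

Thus, with probability at least $1-\zeta$, all estimates have error at most $a$ and all aggregation errors are at most $a/b$. We assume this from now on.

\emph{Descent.} Suppose that iteration $t$ is reached and that all earlier shared steps decreased $F$. Then $\frac1N\sum_iD_i\le\Delta$, and Lemma~\ref{lem:tol} gives
\begin{equation}\label{eq:meantol}
\frac1N\sum_i\tau_i^2\le a^2+6\kappa\Delta=2a^2 .
\end{equation}
In particular, $\tau_i\le a\sqrt{2N}$ for all $i$. Every head loop therefore ends with $\|w\|\le2\tau_i$, and so
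\begin{equation}\label{eq:headgrad}
\|\nabla_hF_i(\phi^t,h_i)\|\le3\tau_i .
\end{equation}
By~\eqref{eq:meantol}, at most a fraction $2a$ of the clients have $\tau_i>\sqrt a$. Hence $\frac1N\sum_ig_i^t$ is within $3a$ of $\nabla_\phi F(\phi^t,H)$. By Lemma~\ref{lem:cap}, the messages telescope along $t,t^-,(t^-)^-,\dots$, a sequence with at most $b$ nonzero terms. So $v^t$ is within $a$ of $\frac1N\sum_ig_i^t$, and
\[
\|v^t-\nabla_\phi F(\phi^t,H)\|\le4a .
\]
If $\|v^t\|>5a$, the shared step decreases $F$ by at least $a(\|v^t\|-4a)-a^2/2\ge a^2/2$. By induction, these conclusions hold in every iteration reached.

\emph{Termination.} Since $Ta^2/2>\Delta$, we cannot have $\|v^t\|>5a$ for all $t\le T$. The algorithm thus stops with $\|v^t\|\le5a$, and then $\|\nabla_\phi F\|\le9a$. Together with~\eqref{eq:meantol} and~\eqref{eq:headgrad}, this gives $\mathcal G\le81a^2+18a^2\le\alpha^2$. At most $TM$ rounds are used. \hfill$\blacksquare$

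\section{Proof of the Lower Bound}\label{app:lower}
\subsection{Notation}
In this appendix $C$ and $c$ denote positive absolute constants that may change between occurrences. The initial point is the origin. Put
\[
R=\min\{1,\sqrt\alpha/\bar\chi\}\in[\sqrt\alpha,1],
\]
with $R=1$ if $\chi=0$. Then
\begin{equation}\label{eq:goal}
N_\star(\alpha)^2\le\frac{d_1}{\rho\alpha^2}\Big(1+\frac{2\Delta}{\alpha R}\Big).
\end{equation}

\emph{Profiles.} Let $\gamma=1/24$. For $j\in\{1,2,4\}$, fix a smooth nonincreasing $\psi_j:[0,\infty)\to[0,1]$ that equals $1$ on $[0,j\gamma]$ and $0$ on $[(j+1)\gamma,\infty)$. Fix a smooth nonincreasing $\omega:[0,\infty)\to[0,1]$ that equals $1-t^2/32$ on $[0,4]$ and $0$ on $[5,\infty)$. On any Euclidean space define the following maps.
\begin{itemize}
\item $\bump(x)=\psi_4(\|x\|)$.
\item $\hub(x)$ is $\|x\|^2/2$ for $\|x\|\le4$ and $4\|x\|-8$ otherwise.
\item $\wall(x)$ is $0$ for $\|x\|\le2$, $(\|x\|-2)^2/2$ for $2\le\|x\|\le3$, and $\|x\|-5/2$ otherwise.
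\item $\sat(x)=\varphi(\|x\|)x/\|x\|$, where $\varphi$ is smooth, concave, the identity on $[0,4]$ and constant on $[5,\infty)$. This map is bounded and $1$-Lipschitz.
\end{itemize}
Their derivatives are bounded and Lipschitz, with constants independent of the dimension. By convexity, $\wall$ does not increase when its argument moves toward a point of the unit ball.

\emph{The tree.} Let $J$ be an integer with $2\le J\le\ell$, chosen later. Number the $K=2^{J+1}-1$ nodes of the complete binary tree of height $J$ in post-order, so that the root is $K$. Let $j(v)$ be the height of $v$, with leaves at height $0$. The \emph{block} $\beta(v)$ is the pair consisting of $j(v)$ and the side of $v$ (left or right), with the root counted as left. There are $2J+1$ blocks. A block $\beta$ of height $j$ has scale $s_\beta=R2^j$.

\emph{Tables.} Fix a prime $q\in(K^2,2K^2]$, and set
\[
D_0=\lceil\log_2(Kq)\rceil,\qquad D=\Big\lfloor\frac{d_1}{3(2J+1)}\Big\rfloor,\qquad k=\Big\lfloor\frac D{\log_2q}\Big\rfloor-1 .
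\]
The hypothesis on the dimensions gives $D_0\le D$, $(2J+1)D_0\le d_2$, $k\ge16$ and $k\log q\ge cd_1/\ell$. For $\xi,\xi'\in\Sigma:=\mathbb F_q^{k+1}$ put
\[
\xi\star\xi'=\xi_0+\xi_0'+\sum_{l=1}^k\xi_l\xi_l' .
\]
An \emph{entry} is a pair $e=(v,u)\in[K]\times\mathbb F_q^*$. A \emph{table} $z$ assigns a value in $\mathbb F_q$ to each entry. A \emph{sharing} of $z$ is a pair $X,Y$ of $\Sigma$-valued arrays with $X_e\star Y_e=z_e$ for all $e$. Labels $u_2,\dots,u_K\in\mathbb F_q^*$, together with $u_1=u_{K+1}=1$, define a \emph{path table}. It has $z_{v,u_v}=u_{v+1}$ for all $v$, and all other entries are zero.

\emph{Coordinates.} By a volume argument, the unit ball of $\R^m$ contains $2^m$ points at pairwise distances greater than $1/2$. Choose such codewords $\mathsf c(v,u)\in\R^{D_0}$ for the entries and $\mathsf c(\xi)\in\R^D$ for $\xi\in\Sigma$. Write
\[
\phi=\big(s_\beta x_\beta,\ s_\beta y_\beta,\ s_\beta y'_\beta\big)_\beta,\qquad h=(h_\beta)_\beta,
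\]
with $x_\beta,h_\beta\in\R^{D_0}$ and $y_\beta,y'_\beta\in\R^D$. Remaining coordinates are unused. Define the lookup map
\[
A_\beta^X(x)=\sum_{v:\beta(v)=\beta}\ \sum_{u\in\mathbb F_q^*}\bump(x-\mathsf c(v,u))\,\mathsf c(X_{v,u}),
\]
and define $A_\beta^Y$ in the same way. The summands have disjoint supports. So these maps have norm at most $1$, vanish for $\|x\|\ge2$, and have first and second derivatives bounded by an absolute constant $L_A\ge1$.

\subsection{Useful Lemmas}
Fix the labels and let $t_v=\|x_{\beta(v)}-\mathsf c(v,u_v)\|$. Put $W_j=(2j+1)2^j$. For a node $v$ of height $j$, define
\begin{align*}
V_v&=(1-\psi_2(t_v))U_v+\psi_2(t_v)W_j+2^j\omega(30t_v),\\
U_v&=\begin{cases}\omega(t_v)&\text{if $v$ is a leaf,}\\ V_{v'}+\psi_1(t_{v'})\big[V_{v''}+2^j\psi_1(t_{v''})\omega(t_v)\big]&\text{if $v$ has left child $v'$ and right child $v''$.}\end{cases}
\end{align*}
Induction gives $0\le U_v\le W_j$ and $0\le V_v\le W_j+2^j$. Once $t_v\le2\gamma$, the function $V_v$ no longer depends on the lower blocks, which lets later nodes reuse them. Let $\partial_w$ denote the derivative as $x_{\beta(w)}$ moves at unit speed toward $\mathsf c(w,u_w)$.

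\begin{lemma}[No early stationary point]\label{lem:tree}
Suppose that $\|x_\beta\|\le3$ for all $\beta$ and that $t_v>\gamma$. Then some node $w$ in the subtree of $v$ satisfies $t_w>\gamma$ and $\partial_wV_v\ge2^{j(w)}/128$. If $t_v\le3\gamma$, one can take $w=v$.
\end{lemma}
\begin{IEEEproof}
We use induction on $j=j(v)$. Note that $t_v\le4$.

Suppose that $t_v\le3\gamma$. We have $U_v\le W_j$, and both $U_v$ and $\psi_2(t_v)$ are nonincreasing in $t_v$. So $\partial_vV_v\ge2^j\cdot900t_v/16\ge2^j/128$.

Now suppose that $t_v>3\gamma$, so that $V_v=U_v+2^j\omega(30t_v)$ nearby. There are three cases.
\begin{enumerate}
\item The node $v$ is a leaf, or $t_{v'},t_{v''}\le\gamma$. Then $\partial_vV_v\ge2^jt_v/16\ge2^j/128$.
\item We have $t_{v'}\le\gamma<t_{v''}$. Take the node $w$ given by induction for $v''$. Its block is neither $\beta(v)$ nor $\beta(v')$. Locally $V_{v'}$ depends only on $t_{v'}$. Also $\psi_1(t_{v'})=1$ and $\partial_w\psi_1(t_{v''})\ge0$. Hence $\partial_wV_v\ge\partial_wV_{v''}$.
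\item We have $t_{v'}>\gamma$. Take the node $w$ given by induction for $v'$, with $w=v'$ if $t_{v'}\le3\gamma$. If $w=v'$, the bracket in $U_v$ is nonnegative and does not depend on block $\beta(v')$, while $\partial_w\psi_1(t_{v'})\ge0$. If $w\ne v'$, then $\psi_1(t_{v'})$ vanishes nearby. In both cases $\partial_wV_v\ge\partial_wV_{v'}$.
\end{enumerate}
\end{IEEEproof}

The function $V_K$ depends on the secret labels. The next lemma replaces it by a public function that reads the labels from $y$ and $y'$.

\begin{lemma}[A public potential]\label{lem:public}
There are $\Lambda_0=C\ell^4\ge1$ and a smooth function $V(\phi)$, independent of the labels and the sharing, with
\[
0\le V\le\Lambda_0R2^J,\qquad\|\nabla V\|\le\Lambda_0,\qquad\|\nabla^2V\|\le\Lambda_0/R .
\]
For every sharing $X,Y$ of a path table, $V=RV_K$ on the open set where
\begin{equation}\label{eq:close}
\|y_\beta-A^X_\beta(x_\beta)\|<\gamma\quad\text{and}\quad\|y'_\beta-A_\beta^Y(x_\beta)\|<\gamma\quad\text{for all }\beta .
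\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $O_v$ be the product of the factors $1-\psi_2(t_w)$ over the strict ancestors $w$ of $v$, and of the factors $\psi_1(t_w)$ over the left siblings $w$ of $v$ and of its ancestors. Unrolling the recursion gives
\[
V_K=\sum_vO_v\Big[W_{j(v)}\psi_2(t_v)+2^{j(v)}\omega(30t_v)+2^{j(v)}(1-\psi_2(t_v))\psi_1(t_{v'})\psi_1(t_{v''})\omega(t_v)\Big],
\]
where the factors for $v',v''$ are omitted at a leaf. So each node contributes three products. For $v>1$, the third contains the factor $\psi_1(t_{v-1})$. Indeed, $v-1=v''$ if $v$ is internal, and $v-1$ is the left sibling of $v$ or of an ancestor if $v$ is a leaf.

For a node $w$ in block $\beta$, put $b_w(\xi,\xi')=\bump(y_\beta-\mathsf c(\xi))\bump(y'_\beta-\mathsf c(\xi'))$. In the third product of each $v>1$, replace the pair $\psi_1(t_{v-1})\omega(t_v)$ by
\[
\sum_u\sum_{\xi\star\xi'\ne0}\psi_1\big(\|x_{\beta(v-1)}-\mathsf c(v-1,u)\|\big)\,b_{v-1}(\xi,\xi')\,\omega\big(\|x_{\beta(v)}-\mathsf c(v,\xi\star\xi')\|\big).
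\]
Keep $\omega(t_1)$, which is public. Replace every other occurrence of $f(t_w)$, for $f\in\{\psi_1,\psi_2,\omega(30\,\cdot)\}$, by
\[
\sum_u\sum_{\xi\star\xi'\ne0}f\big(\|x_{\beta(w)}-\mathsf c(w,u)\|\big)\,b_w(\xi,\xi').
\]
Let $V$ be $R$ times the resulting function.

Each such $f$ vanishes beyond $4\gamma$. So a summand indexed by $(w,u)$ can be nonzero only where $A^X_{\beta(w)}=\mathsf c(X_{w,u})$ and $A^Y_{\beta(w)}=\mathsf c(Y_{w,u})$. There, under~\eqref{eq:close}, $b_w$ is the indicator of $(\xi,\xi')=(X_{w,u},Y_{w,u})$. The value $X_{w,u}\star Y_{w,u}$ is nonzero exactly when $u=u_w$, and it then equals $u_{w+1}$. Thus every replacement equals the expression it replaced, and $V=RV_K$.

In each of the two sums the summands have disjoint supports. So each factor lies in $[0,1]$ and has bounded first and second derivatives in $(x,y,y')$. A product belonging to $v$ has $O(J)$ factors, has coefficient $O(JR2^{j(v)})$ in $V$, and involves only blocks of scale at least $R2^{j(v)-1}$. Its gradient in $\phi$ is therefore $O(J^2)$, and its Hessian is $O(J^3/R)$.

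Call $w$ \emph{visible} if $x_{\beta(w)}$ is within $4\gamma$ of some $\mathsf c(w,u)$. At most one node per block is visible. Apart from the third product of node $1$, a product of $v$ vanishes locally unless $v$ or $v-1$ is visible. So only $O(J)$ products contribute at any point, and the bounds follow.
\end{IEEEproof}

We next force $y_\beta$ to follow the lookup map. A direct penalty has curvature $1/s_\beta$, which a client cannot have when $s_\beta$ is small. Instead, the client's head holds a copy of $x_\beta$. The large curvature is moved to a public term, which will be spread over all clients.

\begin{lemma}[Coupling through a head]\label{lem:head}
Let $A$ be a lookup map and $s\ge R$. There are functions $E(\phi_x,\phi_y,h)$ and $P(\phi_x,\phi_y)$, with $P$ independent of $A$, that have the following properties. Write $\phi_x=sx$ and $\phi_y=sy$.

(i) Both gradients have norm at most $C$. The map $\nabla P$ is $(C/s)$-Lipschitz. The map $\nabla E$ is $C$-Lipschitz, and its cross constants between $\phi$ and $h$ are at most $C\bar\chi$.

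(ii) $P\ge0$, $P(0)=0$, $E(0)\le s$ and $E\ge-Cs(\|x\|+\|y\|)$.

(iii) Let $\theta=\|y-A(x)\|$. Let $\res=\|\nabla_hE\|/(\bar\chi s)$ if $s<1$, and $\res=0$ otherwise. If $\|x\|,\|y\|\le3$, then
\[
\|\nabla_{\phi_y}(E+P)-(y-A(x))\|\le\frac{\theta+\res}3,\qquad\|\nabla_{\phi_x}(E+P)\|\le C(\theta+\res).
\]
\end{lemma}
\begin{IEEEproof}
For $s\ge1$, take $P=0$ and $E=16s(1-\omega(\|y-A(x)\|))$. In the region of (iii) we have $E=s\theta^2/2$, and all claims follow.

For $s<1$ we have $\bar\chi>0$. Put $\lambda=\bar\chi h$ and $C_0=4L_A^2$, and take
\begin{align*}
E&=s\big[C_0\hub(\lambda)+\tfrac12\|A(\lambda)\|^2\big]-C_0\langle\sat(\phi_x),\sat(\lambda)\rangle-\langle\sat(\phi_y),A(\lambda)\rangle,\\
P&=s\big[C_0\hub(x)+\hub(y)\big].
\end{align*}
The formula for $E$ contains no factor $1/s$, so (i) and (ii) follow from the bounds on $\hub$, $\sat$ and $A$. In the region of (iii),
\begin{gather*}
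\nabla_{\phi_x}(E+P)=C_0(x-\sat(\lambda)),\qquad\nabla_{\phi_y}(E+P)=y-A(\lambda),\\
\frac{\nabla_hE}{\bar\chi s}=C_0\big(\nabla\hub(\lambda)-D\sat(\lambda)^\top x\big)-DA(\lambda)^\top(y-A(\lambda)).
\end{gather*}
If $\|\lambda\|\le4$, the last identity gives $C_0\|\lambda-x\|\le\res+L_A(\theta+L_A\|\lambda-x\|)$. Hence $L_A\|\lambda-x\|\le(\theta+\res)/3$, which proves (iii). If $\|\lambda\|>4$, then $A(\lambda)=0$, $DA(\lambda)=0$ and $\res\ge C_0(4-3)\ge4$. The two left-hand sides in (iii) are at most $1$ and $C$, so (iii) holds again.
\end{IEEEproof}

\begin{lemma}[The hard instance]\label{lem:instance}
There is a number $1\le\Theta\le\ell^C$, depending only on $\ell$, such that the following holds. Let $\mathcal I_X,\mathcal I_Y$ be disjoint groups of $n$ clients, where $p=n/N$ satisfies $\Theta\alpha\le p\le R$. One can assign an objective depending only on $X$ to $\mathcal I_X$, one depending only on $Y$ to $\mathcal I_Y$, and a fixed one to all other clients, so that:

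(i) Assumption~\ref{as:smooth} holds, $\|\nabla F_i\|\le1$, and $F(0,0)-\inf F\le pR2^J$.

(ii) If $X,Y$ share a path table, every $\alpha$-stationary point has $t_K\le\gamma$. In particular, its shared part determines $u_K$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:head} with scale $s_\beta$ to $A^X_\beta$ in the variables $(x_\beta,y_\beta,h_\beta)$, obtaining $E^X_\beta$ and $P_\beta$. Apply it to $A^Y_\beta$ in $(x_\beta,y'_\beta,h_\beta)$, obtaining $E_\beta^Y$ and $P'_\beta$. Let $\Lambda=100\Lambda_0$, and let $\Lambda'$ be a large constant multiple of $\Lambda$. Define
\begin{align*}
P_0&=-V+\Lambda\sum_\beta(P_\beta+P'_\beta)+\Lambda'\sum_\beta s_\beta\big[\wall(x_\beta)+\wall(y_\beta)+\wall(y'_\beta)\big],\\
F_i&=\frac1\Gamma\Big(pP_0+\mathbf 1\{i\in\mathcal I_X\}\Lambda\sum_\beta E^X_\beta+\mathbf 1\{i\in\mathcal I_Y\}\Lambda\sum_\beta E^Y_\beta\Big).
\end{align*}
Then $\Phi:=\Gamma F/p$ equals $P_0$ plus $\Lambda$ times the two group averages of $\sum_\beta E_\beta$.

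The gradient of $P_0$ has norm at most $\ell^C$ and Lipschitz constant at most $\ell^C/R$, and $p\le R$. Moreover, $\wall(x)\ge\|x\|-5/2$ and $\sum_\beta s_\beta\le4R2^J$. With Lemma~\ref{lem:head}(ii), these give $\Phi(0,0)-\inf\Phi\le\ell^CR2^J$. So (i) holds when $\Gamma$ is a large enough fixed power of $\ell$.

Let $\eta\le1$ be a small absolute constant and put $\Theta=(\Gamma/\eta)^2$. Fix an $\alpha$-stationary point. Then $\|\nabla_\phi\Phi\|\le\Gamma\alpha/p\le\eta$. All derivatives below are taken in the coordinates of $\phi$.

\emph{Step 1: all $x_\beta,y_\beta,y'_\beta$ have norm at most $3$.} Otherwise, the radial derivative of $\Phi$ in that variable is at least $\Lambda'-\Lambda_0-C\Lambda>1$.

\emph{Step 2: the head residuals are small.} Fix a block and a group, and let $\overline\res$ be the group average of $\res$. If $s_\beta<1$, then $\bar\chi s_\beta\ge\bar\chi R=\sqrt\alpha$. So each client in the group has $\|\nabla_hF_i\|\ge(\Lambda/\Gamma)\sqrt\alpha\,\res$. By Cauchy--Schwarz, the group average of $\|\nabla_hF_i\|$ is at most $\alpha/\sqrt p$. Hence, for every block,
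\[
\Lambda\,\overline\res\le\Gamma\sqrt{\alpha/p}\le\eta .
\]

\emph{Step 3: the lookups are correct.} Let $\theta=\|y_\beta-A_\beta^X(x_\beta)\|$ and suppose that $\theta>0$. Differentiate $\Phi$ as $y_\beta$ moves away from $A_\beta^X(x_\beta)$. The wall contributes a nonnegative amount, so Lemma~\ref{lem:head}(iii) gives
\begin{equation}\label{eq:lookup}
\tfrac23\Lambda\theta\le\tfrac43\eta+\|\nabla_{s_\beta y_\beta}V\| .
\end{equation}
Thus $\theta\le(2+1.5\Lambda_0)/(100\Lambda_0)<\gamma$. The same argument applies to $y'_\beta$, so \eqref{eq:close} holds and $V=RV_K$ nearby. The last term in~\eqref{eq:lookup} therefore vanishes, and $\Lambda\theta\le2\eta$ for both groups and all blocks.

\emph{Step 4: the root is reached.} By Steps 2 and 3 and Lemma~\ref{lem:head}(iii), the terms $E$ and $P$ contribute at most $C\eta$ to the gradient of $\Phi$ in any $s_\beta x_\beta$. Suppose that $t_K>\gamma$, and take $w$ from Lemma~\ref{lem:tree}. Move $s_{\beta(w)}x_{\beta(w)}$ at unit speed in the direction given there. The term $-V$ has derivative at most $-1/128$, and the wall does not increase. Hence $\eta\ge1/128-C\eta$, which is false for small $\eta$.
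\end{IEEEproof}

It remains to show that the server cannot learn $u_K$ when $n$ is small.

\begin{lemma}[Two-party form]\label{lem:twoparty}
Suppose that two disjoint groups of at most $n$ clients have objectives determined by $X$ and by $Y$, respectively, and that all other objectives are fixed. Consider a $\rho$-bounded protocol with $r_t\ge1/n$. There are a transcript $\Pi$, which determines the server's output, and a probability law $\mathbb P_0$ such that:

(i) Given $X,Y$, the density of $\Pi$ relative to $\mathbb P_0$ is a product $\mathsf a(\Pi,X)\mathsf b(\Pi,Y)$ of positive factors.

(ii) $I(X,Y;\Pi)\le4n^2\rho$ for every distribution of $(X,Y)$.
\end{lemma}
\begin{IEEEproof}
Split each round's noise into two independent parts of variance $\sigma_t^2/2$, and add one part to each group's sum. Let $\Pi$ consist of the coins of the server and all clients, the sampled sets, and the two noisy group sums of each round. The other clients' messages, and hence the server's view, can be computed from $\Pi$. Let $\mathbb P_0$ be the law of $\Pi$ when both groups always send zero. Multiplying the Gaussian likelihood ratios gives (i).

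Given the past, each group $\mathcal I$ satisfies
\[
\E\Big\|\sum_{i\in\mathcal I\cap\mathcal S^t}m_i^t\Big\|^2\le r_t\sum_{i\in\mathcal I}\|m_i^t\|^2+r_t^2\Big(\sum_{i\in\mathcal I}\|m_i^t\|\Big)^2\le2nr_t^2\sum_{i\in\mathcal I}\|m_i^t\|^2 .
\]
In round $t$, this group adds the left-hand side divided by $\sigma_t^2$ to the relative entropy from $\mathbb P_0$. By the chain rule and~\eqref{eq:budget}, the total is at most $4n^2\rho$ for every $(X,Y)$. This implies (ii).
\end{IEEEproof}

In the setting of Lemma~\ref{lem:twoparty}, let $\mathbb P_z$ be the law of $\Pi$ when $X,Y$ is a uniformly random sharing of the table $z$. Put
\[
Q=\frac{8n^2\rho}{(k/4)\log q-1}.
\]

\begin{lemma}[Few entries matter]\label{lem:sens}
For every table $z$ there are numbers $\iota_e(z)\ge0$ with $\sum_e\iota_e(z)\le Q$ such that
\[
\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le\iota_e(z)+2q^{-2}
\]
whenever $z'$ differs from $z$ only in entry $e$.
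\end{lemma}
\begin{IEEEproof}
The pairs $(X_e,Y_e)$ are independent. Pair $e$ has the law $\mu_{z_e}$ with density $q\mathbf 1\{\xi\star\xi'=z_e\}$ relative to the uniform law on $\Sigma^2$, and both of its marginals are uniform. Order the entries, let $\mathcal D_e=(X_{<e},Y_{>e})$, and define
\[
\iota_e(z)=\frac{I(X_e;\Pi\mid Y_e,\mathcal D_e)+I(Y_e;\Pi\mid X_e,\mathcal D_e)}{(k/4)\log q-1}.
\]
By independence, $I(X_e;\Pi\mid Y_e,\mathcal D_e)\le I(X_e;\Pi\mid X_{<e},Y)$. By the chain rule, these terms sum to at most $I(X;\Pi\mid Y)\le4n^2\rho$. The other terms are bounded in the same way, with the order reversed. So $\sum_e\iota_e(z)\le Q$.

We next record a discrepancy bound. Expand the density of $\mu_x$, for $x\in\mathbb F_q$, in the $q$ additive characters of $\mathbb F_q$. For a nontrivial character, its matrix of values on the inner products of $\mathbb F_q^k$ has orthogonal rows. So for all real functions $f,g$ on $\Sigma$,
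\begin{equation}\label{eq:disc}
\big|\E_{\mu_x}f(\xi)g(\xi')-\bar f\bar g\big|\le q^{1-k/2}\|f\|_2\|g\|_2 ,
\end{equation}
where the means $\bar f,\bar g$ and the norms refer to the uniform law.

Fix $e$ and condition on $\mathcal D_e$, whose law does not depend on $z_e$. Then $X_{>e}$, $Y_{<e}$ and $(X_e,Y_e)$ are independent. Averaging over the first two, Lemma~\ref{lem:twoparty}(i) shows that $\Pi$ has a density of the form $f_\pi(X_e)g_\pi(Y_e)$ given $(X_e,Y_e)$. The factors are positive and do not depend on $z_e$. This density integrates to $1$ for every pair in $\Sigma^2$, so $\int\bar f_\pi\bar g_\pi\,d\mathbb P_0(\pi)=1$.

Let $\tilde f_\pi(\xi')=\E_{\mu_{z_e}}[f_\pi(\xi)\mid\xi']\le q\bar f_\pi$, and let $U=f_\Pi(X_e)/\tilde f_\Pi(Y_e)$. Under $z$, after averaging over $\mathcal D_e$, we have $\E\log U=I(X_e;\Pi\mid Y_e,\mathcal D_e)$ and $\E U^{-1}=1$. Markov's inequality for the nonnegative variable $\log U-1+U^{-1}$ gives
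\[
\Pr\big[f_\Pi(X_e)>q^{1+k/4}\bar f_\Pi\big]\le\Pr\big[U>q^{k/4}\big]\le\frac{I(X_e;\Pi\mid Y_e,\mathcal D_e)}{(k/4)\log q-1}.
\]
The symmetric bound holds for $g$.

Let $f'_\pi=f_\pi\mathbf 1\{f_\pi\le q^{1+k/4}\bar f_\pi\}$, and define $g'_\pi$ likewise. Under $z$, this truncation removes probability at most $\iota_e(z)$. Also $\|f'_\pi\|_2\|g'_\pi\|_2\le q^{1+k/4}\bar f_\pi\bar g_\pi$. Applying~\eqref{eq:disc} twice gives
\[
\E_{\mu_{z'_e}}f_\pi g_\pi\ \ge\ \E_{\mu_{z'_e}}f'_\pi g'_\pi\ \ge\ \E_{\mu_{z_e}}f'_\pi g'_\pi-2q^{2-k/4}\bar f_\pi\bar g_\pi .
\]
Integrate the positive part of $\E_{\mu_{z_e}}f_\pi g_\pi-\E_{\mu_{z'_e}}f_\pi g_\pi$ over $\pi$, and average over $\mathcal D_e$. This bounds the total variation distance by $\iota_e(z)+2q^{2-k/4}$, and $k\ge16$.
\end{IEEEproof}

\begin{lemma}[Finding the end of the path]\label{lem:path}
Draw $u_2,\dots,u_K$ independently and uniformly, and then draw a uniform sharing of their path table. If a function of $\Pi$ equals $u_K$ with probability at least $1/2$, then $Q\ge K/12$.
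\end{lemma}
\begin{IEEEproof}
Let $z$ be the path table. By Lemma~\ref{lem:sens}, some fixed $v<K$ has $\E\,\iota_{(v,u_v)}(z)\le Q/(K-1)$. For $v\le w\le K$, let $z^w$ be $z$ with the entries of nodes $v,\dots,w$ set to zero. Then
\[
\E\,\mathrm{TV}(\mathbb P_z,\mathbb P_{z^v})\le Q/(K-1)+2q^{-2}.
\]
For $w>v$, the tables $z^{w-1}$ and $z^w$ differ only in the entry $(w,u_w)$. The label $u_w$ is independent of $z^w$, because the entries of both $w-1$ and $w$ have been erased. Applying Lemma~\ref{lem:sens} at $z^w$ therefore gives
\[
\E\,\mathrm{TV}(\mathbb P_{z^{w-1}},\mathbb P_{z^w})\le Q/(q-1)+2q^{-2}.
\]
Finally, $u_K$ is independent of $z^K$, so under $\mathbb P_{z^K}$ it is guessed with probability at most $1/(q-1)$. Since $q>K^2$ and $K\ge7$,
\[
\frac12\le\frac Q{K-1}+\frac{KQ}{q-1}+\frac{2K}{q^2}+\frac1{q-1}\le\frac{3Q}K+\frac14 .
\]
\end{IEEEproof}

\subsection{Detailed Proof of Theorem~\ref{th:lower}}
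All instances below have exact gradients, so Assumption~\ref{as:var} holds. The sampling hypothesis gives $\alpha N\ge1/r_t\ge1$. We bound the two terms of~\eqref{eq:goal} separately.

\emph{The first term.} This is a mean estimation bound, as in~\cite{arora}. Let $n=\lceil9\alpha N\rceil$, so that $p=n/N\in[9\alpha,10\alpha]$. Draw $X$ uniformly from $2^{d_1}$ points of the unit ball at pairwise distances greater than $1/2$. Give every client the objective $\hub(4\phi)/32$, and subtract $\langle X,\phi\rangle/2$ from it for $n$ of the clients. The assumptions hold, with a gap of at most $p^2/4\le\Delta$.

We have $\nabla_\phi F=(\hat\phi-pX)/2$, where $\hat\phi$ is the projection of $\phi$ onto the unit ball. At an $\alpha$-stationary point, $\|\hat\phi/p-X\|\le2/9$, which determines $X$. Fano's inequality and Lemma~\ref{lem:twoparty} give $4n^2\rho\ge(d_1/2-1)\log2$. Hence
\begin{equation}\label{eq:first}
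N^2\ge\frac{cd_1}{\rho\alpha^2}.
\end{equation}

\emph{The second term.} Take $\Theta$ from Lemma~\ref{lem:instance} and let $n=\lceil\Theta\alpha N\rceil$, so that $p\in[\Theta\alpha,2\Theta\alpha]$. For a large enough constant in the theorem, $\sqrt\alpha\le1/(2\Theta)$. Then $p\le\sqrt\alpha\le\min\{R,1/2\}$.

If $\Delta<4pR$, then $\Delta/(\alpha R)\le8\Theta$, and the theorem follows from~\eqref{eq:goal} and~\eqref{eq:first}. Otherwise let $J=\lfloor\log_2(\Delta/(pR))\rfloor$. Then $2\le J\le\ell$, because $pR\ge\alpha^2$.

By Lemma~\ref{lem:instance}, every sharing of a path table gives an admissible instance. On it, the protocol's output determines $u_K$ with probability at least $1/2$. Lemma~\ref{lem:path} and the bound $k\log q\ge cd_1/\ell$ now give
\[
\frac{Cn^2\rho\ell}{d_1}\ge Q\ge\frac K{12}\ge\frac\Delta{24pR}.
\]
Substituting $n=pN$ and $p\le2\Theta\alpha$, we obtain
\[
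N^2\ge\frac c{\ell\,\Theta^3}\cdot\frac{d_1}{\rho\alpha^2}\cdot\frac\Delta{\alpha R}.
\]
Together with~\eqref{eq:goal} and~\eqref{eq:first}, this proves the theorem. \hfill$\blacksquare$

\end{document}
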